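\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\dL}{\textup{\textsf{dL}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\MBV}{\mathrm{MBV}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Joint}{\mathit{Joint}}
\newcommand{\move}{\mathit{move}}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\true}{\mathit{true}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\hole}{\text{\_}}
\newcommand{\hist}{{\upharpoonright}}

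\begin{document}
\title{Limits of Uniform Substitution\\for Differential Dynamic Logic with Program Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform substitution turns a finite list of formulas into a proof calculus for \emph{differential dynamic logic} (\dL). These axioms use \emph{program constants} to stand for arbitrary programs, but the relative completeness proof only treats formulas without them. This article studies completeness for the language in which the axioms themselves are written, with infinitely many variables and syntactically computed clashes. The published calculus misses a valid formula with one program constant and one predicate symbol, even given an oracle for all valid formulas without program constants and unary quantifier symbols. If the continuum is a regular cardinal, as under the continuum hypothesis, then \emph{no finite set of valid axioms and locally sound rules} restores completeness. More precisely, there are valid formulas $\Phi_n$ whose proofs then need an axiom or rule with at least $\log_2 n$ occurrences of such symbols, and $\log_2 n+O(\log\log n)$ occurrences suffice. Hence ZFC, if consistent, proves of no finite uniform substitution calculus that it is sound and complete relative to this oracle. The countermodels are glued from $n$ winning strategies of which any $n-1$, but not all $n$, can coexist over the reals.
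\end{abstract}

\section{Introduction}

\emph{Differential dynamic logic} (\dL) \cite{P08,P12} specifies hybrid systems by modalities whose programs combine assignments, loops, and differential equations. Platzer's uniform substitution calculus \cite{P17} replaces the axiom schemata of earlier \dL{} calculi by finitely many formulas, such as $[a;b]P\leftrightarrow[a][b]P$. One rule, going back to Church \cite{Church}, instantiates the \emph{program constants} $a,b$ and all other uninterpreted symbols, and \emph{clashes} when a free variable would be captured. This design underlies the prover KeYmaera~X \cite{KYX}, has been formally verified \cite{Bohrer}, and has been extended to hybrid games \cite{P18,P19}.

The calculus comes with a relative completeness theorem \cite[\S5.5]{P17}, whose induction has no case for program constants. A later completeness theorem excludes their game counterparts explicitly, for a reason related to renaming \cite{P19}. Yet formulas with program constants are how such a calculus states its lemmas and derived axioms. One would expect them to be harmless. Their propositional logic is finitely axiomatizable \cite{KP}, and the remaining reasoning can be left to the oracle. At worst, a few axioms should be missing.

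This article shows that the obstacle lies in uniform substitution itself. Call the number of occurrences of program constants and unary quantifier symbols in an axiom or rule its \emph{width}. Let $\Gamma_k$ be the calculus of \cite{P17} together with \emph{all} valid axioms and \emph{all} locally sound rules of width at most $k$. Already $\Gamma_0$ contains every valid statement about concrete hybrid systems, and every finite sound list of axioms and rules lies in some $\Gamma_k$. There are explicit valid formulas $\Phi_2,\Phi_3,\dots$ with the following properties.
\begin{enumerate}
\item $\Gamma_0$ does not prove $\Phi_2$ (Theorem~\ref{thm:two}).
\item If $2^{\aleph_0}$ is regular and $n>2^k$, then $\Gamma_k$ does not prove $\Phi_n$. So no finite list is relatively complete, nor is any infinite list of bounded width (Theorem~\ref{thm:main}).
\item One additional axiom of width $\log_2n+O(\log\log n)$ proves $\Phi_n$ (Lemma~\ref{lem:upper}).
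\end{enumerate}
Regularity follows from the continuum hypothesis, from Martin's axiom, and from $2^{\aleph_0}$ being any successor cardinal. Even without assuming it, the second result rules out a completeness proof in ZFC for any finite list, provided ZFC is consistent (Corollary~\ref{cor:zfc}). All results concern the language of \cite{P17}, whose set of variables is infinite, and its syntactic computation of clashes.

The formula $\Phi_n$ says that if each of $n$ players can force a goal in an infinite game, then some play meets all goals. It places the $n$ strategies behind different runs of a program constant. Clashes prevent a proof from bringing them together, and an axiom of width $k$ can compare at most $2^k$ of them. The proof of the lower bound makes this precise with a model in which any $n-1$ strategies satisfy all first-order truths about the reals, but the play in which all $n$ are followed does not exist.

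The overall pattern, with countermodels that look correct to every small axiom, is that of Monk's theorem on cylindric algebras \cite{Monk}. The selection of few runs is a variant of Fischer--Ladner filtration \cite{FL}. The model for two players is related to the mutually inconsistent satisfaction classes of Krajewski \cite{Kra}; see also \cite{HY}. The model for $n$ players combines forcing with closed sets \cite{BHK} and Mostowski's idea of generic objects that can only be amalgamated in proper subfamilies \cite{Mos,Block}. The new contributions are a semantics in which these constructions are compatible with uniform substitution, and the resulting bound on every choice of axioms.

Section~\ref{sec:dl} recalls \dL{} and defines the calculi. Section~\ref{sec:strat} introduces the formulas $\Phi_n$. Section~\ref{sec:fans} develops the nonstandard semantics and proves the calculi sound for it, and Section~\ref{sec:inc} constructs the countermodels. The remaining proofs are in Appendix~\ref{app}.

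\section{Differential Dynamic Logic and Its Calculi}\label{sec:dl}

This section recalls the required notions from \cite{P17} and makes the list of axioms a parameter.

\subsection{Syntax and Dynamic Semantics}

The set $\V$ of variables is countably infinite and contains a differential symbol $x'$ for each $x\in\V$. Terms, formulas, and programs are given by
\begin{align*}
\theta,\eta&::=x\mid f(\theta_1,\dots,\theta_l)\mid\theta+\eta\mid\theta\cdot\eta\mid(\theta)'\\
\phi,\psi&::=\theta\ge\eta\mid p(\theta_1,\dots,\theta_l)\mid P\mid C(\phi)\mid\neg\phi\mid\phi\wedge\psi\mid\exists x\,\phi\mid\dia{\alpha}\phi\\
\alpha,\beta&::=a\mid x:=\theta\mid{?\psi}\mid x'=\theta\,\&\,\psi\mid\alpha\cup\beta\mid\alpha;\beta\mid\alpha^*
\end{align*}
Rational literals are allowed, and differential equations may be vectorial. The operators $\forall x$ and $[\alpha]$ are treated as the duals of $\exists x$ and $\dia\alpha$.

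States are maps $\V\to\R$. An interpretation $I$ assigns a smooth function to each function symbol $f$ and a relation on $\R$ to each predicate symbol $p$. It assigns a set of states to each nullary quantifier symbol $P$, a map from sets of states to sets of states to each unary quantifier symbol $C$, and a relation on states to each program constant $a$. The differential $(\theta)'$ denotes $\sum_x x'\,\partial\theta/\partial x$. The set $I\sem\phi$ and the relation $I\sem\alpha$ are as usual in dynamic logic. A differential equation runs from $\nu$ to $\omega$ iff there is a curve $g:[0,r]\to\R^\V$ with $g(0)=\nu$ outside $x'$ and $g(r)=\omega$, along which $x'=\theta\wedge\psi$ holds, only $x,x'$ change, and (if $r>0$) $x'$ is the time-derivative of $x$.

An \emph{inference} $\phi_1,\dots,\phi_r\,/\,\phi_0$ is \emph{locally sound} iff every interpretation that makes all premises true in all states makes $\phi_0$ true in all states. An axiom is an inference with $r=0$, for which local soundness means validity.

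\subsection{Static Semantics and Uniform Substitutions}

Free, bound, and must-bound variables are computed syntactically \cite[\S2.4]{P17}:
\[
\begin{array}{c|ccc}
&\FV&\BV&\MBV\\\hline
a&\V&\V&\emptyset\\
x:=\theta&\FV(\theta)&\{x\}&\{x\}\\
?\psi&\FV(\psi)&\emptyset&\emptyset\\
x'=\theta\,\&\,\psi&\{x\}\cup\FV(\theta)\cup\FV(\psi)&\{x,x'\}&\{x,x'\}\\
\alpha\cup\beta&\FV(\alpha)\cup\FV(\beta)&\text{union}&\text{intersection}\\
\alpha;\beta&\FV(\alpha)\cup(\FV(\beta)\setminus\MBV(\alpha))&\text{union}&\text{union}\\
\alpha^*&\FV(\alpha)&\BV(\alpha)&\emptyset
\end{array}
\]
Further, $\FV(x)=\{x\}$, $\FV((\theta)')=\FV(\theta)\cup\FV(\theta)'$, $\FV(P)=\FV(C(\phi))=\V$, $\FV(\exists x\,\phi)=\FV(\phi)\setminus\{x\}$, and $\FV(\dia\alpha\phi)=\FV(\alpha)\cup(\FV(\phi)\setminus\MBV(\alpha))$. All other operators take unions.

A \emph{uniform substitution} $\sigma$ specifies replacements $\sigma f(\cdot)$, $\sigma p(\cdot)$, $\sigma P$, $\sigma C(\hole)$, $\sigma a$ for some symbols. The placeholder $\cdot$ is a (vector of) nullary function symbols, and $\hole$ is a nullary quantifier symbol. The substitution acts homomorphically, with
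\[
\sigma(f(\theta))=\{\cdot\mapsto\sigma\theta\}\,\sigma f(\cdot),\quad
\sigma(p(\theta))=\{\cdot\mapsto\sigma\theta\}\,\sigma p(\cdot),\quad
\sigma(C(\phi))=\{\hole\mapsto\sigma\phi\}\,\sigma C(\hole)
\]
for replaced symbols. Let $\FV(\sigma)$ collect the free variables of all replacements of function and predicate symbols, and let $\FV(\sigma|e)$ do so only for the symbols in the expression $e$. The result is defined only if $\FV(\sigma|e)\cap U=\emptyset$ at each of the following operators; otherwise $\sigma$ clashes.
\[
\begin{array}{c|ccccccc}
&(\theta)'&C(\phi)&\exists x\,\phi&x'=\theta\,\&\,\psi&\dia\alpha\phi&\alpha;\beta&\alpha^*\\\hline
e&\theta&\phi&\phi&\theta,\psi&\phi&\beta&\alpha\\
U&\V&\V&\{x\}&\{x,x'\}&\BV(\sigma\alpha)&\BV(\sigma\alpha)&\BV(\sigma\alpha)
\end{array}
\]

\subsection{Calculi}

\begin{definition}[Provability]\label{def:prov}
The inferences \emph{derivable} from a set $\Gamma$ of inferences are generated from $\Gamma$ by composition into proof trees and the following operations:
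\begin{enumerate}
\item renaming by a permutation of $\V$ that commutes with $x\mapsto x'$;
\item (USR) applying a substitution with $\FV(\sigma)=\emptyset$ to all formulas of an inference;
\item (US) applying any substitution to an inference without premises.
\end{enumerate}
No substitution may clash. Write $\Gamma\vdash\phi$ iff $\phi$ is derivable without premises.
\end{definition}

Let $\Delta$ consist of those axioms and rules of \cite{P17} that mention program constants or unary quantifier symbols. As suggested there, $p(\bar x)$ is read as a nullary quantifier symbol.
\[
\begin{array}{ll@{\qquad}ll}
\dia{\cdot}&\dia aP\leftrightarrow\neg[a]\neg P&\mathrm K&[a](P\to Q)\to([a]P\to[a]Q)\\
{[\cup]}&[a\cup b]P\leftrightarrow[a]P\wedge[b]P&\mathrm I&[a^*](P\to[a]P)\to(P\to[a^*]P)\\
{[;]}&[a;b]P\leftrightarrow[a][b]P&\mathrm V&p\to[a]p\\
{[{}^*]}&[a^*]P\leftrightarrow P\wedge[a][a^*]P&\mathrm G&P\;/\;[a]P\\
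&&\mathrm{CE}&P\leftrightarrow Q\;/\;C(P)\leftrightarrow C(Q)
\end{array}
\]

\begin{definition}[Width]
The \emph{width} of an inference is the total number of occurrences of program constants and unary quantifier symbols in it. The set $\Gamma_k$ consists of $\Delta$ and all locally sound inferences of width at most $k$. A set $\Gamma$ of inferences is \emph{sound} iff all its members are locally sound. It is \emph{relatively complete} iff $\Gamma\cup\Gamma_0$ proves every valid formula.
\end{definition}

The set $\Gamma_0$ contains all other axioms and rules of \cite{P17}, including modus ponens and the differential equation axioms in every dimension. It also contains the later differential equation axioms of Platzer and Tan \cite{PT}, and both the continuous and the discrete oracle of \cite{P08,P12}, even with uninterpreted function and predicate symbols. Bound renaming in a subformula without program constants and quantifier symbols is an equivalence of width 0 followed by CE.

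\begin{remark}[Syntactic clashes]
The soundness proof in \cite{P17} also covers a semantic definition of $\BV$, of which the table above is the computable approximation. With that definition, the side condition of US is itself a validity oracle. Indeed, if $\phi$ is valid, then $?\neg\phi;x:=x+1$ has no runs and semantically binds nothing. So V yields $x=f\to[?\neg\phi;x:=x+1]\,x=f$ for a fresh $f$, hence $x=f\to\phi$, and $\{f\mapsto x\}$ yields $\phi$. This is why completeness is studied for the syntactic computation.
\end{remark}

\section{Strategy Formulas}\label{sec:strat}

Let $L$ be the first-order language of ordered rings with a predicate $\nat$. A \emph{standard structure} is an expansion of the ordered field $\R$, with $\nat$ denoting $\mathbb N$, by arbitrary relations. Formulas of $L$ are also \dL{} formulas, reading $\nat(m)$ as $\dia{(m:=m-1)^*}\,m=0$.

Fix the usual $L$-definable coding of sequences by interleaving digits. It provides a function $(z,m)\mapsto z_m$ such that every sequence of reals is $(z_m)_{m\in\mathbb N}$ for some real $z$. It also provides a real $z\hist m$ that determines, and depends only on, the \emph{history} $(z_0,\dots,z_{m-1})$.

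Let $n\ge2$. In the following game, players $1,\dots,n$ take turns choosing the reals $z_0,z_1,\dots$, and the goal of player $i$ is $p(i,z)$. A strategy is given by a formula $E$ that says which moves $y$ are allowed after history $x$:
\begin{align*}
\move_i(z,x,y)&\equiv\exists m\,(\nat(m)\wedge m\equiv i\ (\mathrm{mod}\ n)\wedge x=z\hist m\wedge y=z_m)\\
\Win_i(E)&\equiv\forall x\,\exists y\,E\;\wedge\;\forall z\,\big(\forall x\,\forall y\,(\move_i(z,x,y)\to E)\to p(i,z)\big)\\
\Joint&\equiv\exists z\,\big(p(1,z)\wedge\dots\wedge p(n,z)\big)
\end{align*}

\begin{definition}[Strategy formulas]
With $\Diamond\phi$ abbreviating $\dia{z:=0}\dia a\phi$, let
\[
\Phi_n\;\equiv\;\Big(\bigwedge_{i=1}^n\Diamond\,\Win_i(\Diamond\,\true)\Big)\to\Joint .
\]
\end{definition}

These formulas are valid because strategies can be played against each other.

\begin{lemma}[Validity]\label{lem:valid}
Let $z\notin\FV(E)$. If, in an interpretation, each $\Win_i(E)$ is true in some state, then $\Joint$ is true in all states. In particular, $\Phi_n$ is valid.
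\end{lemma}
\begin{proof}
Let $\Win_i(E)$ be true in $\omega_i$. Let $E_i\subseteq\R^2$ contain the values of $(x,y)$ that make $E$ true when all other variables are as in $\omega_i$; the value of $z$ is irrelevant. The first conjuncts allow a recursive choice of $z_0,z_1,\dots$ with $(z\hist m,z_m)\in E_i$ whenever $m\equiv i\pmod n$. For a code $z$ of this sequence, the second conjuncts give $p(i,z)$ for all $i$.
\end{proof}

\begin{example}[A clash]
For predicate symbols $e_i$, the formula $\bigwedge_i\Win_i(e_i(x,y))\to\Joint$ is valid and has width 0. Axiom V turns it into $\bigwedge_i\Diamond\Win_i(e_i(x,y))\to\Joint$. It would remain to put $\Diamond\true$ in place of $e_i(x,y)$. That clashes, because the replacement has free variables and the surrounding $a$ binds all of them.
\end{example}

The width of $\Phi_n$ is $3n$. A much narrower axiom implies it, because a quantifier can make one occurrence of $a$ refer to many runs.

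\begin{lemma}[Upper bound]\label{lem:upper}
If $n\le\binom{\ell}{\lfloor\ell/2\rfloor}$, then $\Phi_n$ is provable from $\Gamma_0$ and one valid axiom $\Psi_n$ of width $\ell+1$. The least such $\ell$ is $\log_2n+\frac12\log_2\log_2n+O(1)$.
\end{lemma}
\begin{proof}
Choose distinct $S_1,\dots,S_n\subseteq\{1,\dots,\ell\}$ of size $\lfloor\ell/2\rfloor$. Put $B_j\equiv\bigvee_{i:\,j\in S_i}z=i$ and $W\equiv\bigvee_i(z=i\wedge\Win_i(\dia{z:=0}P))$, and let
\[
\Psi_n\;\equiv\;\forall z\,\Big(\bigvee_{i=1}^n z=i\;\to\;\dia aW\wedge\bigwedge_{j=1}^\ell(B_j\to[a]B_j)\Big)\to\Joint .
\]
For $z=i$, the antecedent gives a state satisfying $z=i'\wedge\Win_{i'}(\dia{z:=0}P)$ with $S_i\subseteq S_{i'}$, so $i'=i$. Hence $\Psi_n$ is valid by Lemma~\ref{lem:valid}.

Apply $\sigma=\{a\mapsto\gamma,\,P\mapsto\dia a\true\}$ with $\gamma\equiv\bigcup_i(?z=i;\,z:=0;\,a;\,z:=i)$, for which $\FV(\sigma)=\emptyset$. Write $A_i$ for $\Win_i(\Diamond\true)$. The formula $A_i\to\dia{z:=i}\sigma W$ is an instance of a validity of width 0. So monotonicity (from G and K), $[;]$, and $[\cup]$ prove $\Diamond A_i\wedge z=i\to\dia\gamma\sigma W$. Next, $B_j\to[\gamma]B_j$ is proved for each branch $i$ of $\gamma$. If $j\in S_i$, apply G to the validity $[z:=i]B_j$. Otherwise, instantiate the validity $B_j\to[?z=i]Q$. Since $z\notin\FV(\Diamond A_i)$, generalization over $z$ shows that $\bigwedge_i\Diamond A_i$ implies the antecedent of $\sigma\Psi_n$, which proves $\Phi_n$. The estimate for $\ell$ follows from Stirling's formula.
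\end{proof}

\section{Fan Semantics}\label{sec:fans}

This section defines a semantics in which different runs of a program constant can lead to different structures, and proves $\Gamma_k$ sound whenever any $2^k$ of these structures are compatible.

\subsection{Dynamic Semantics}

A structure for $L$ and further relation symbols is \emph{pseudostandard} iff it satisfies every first-order sentence that is true in all standard structures of its signature. An appeal to this property is called \emph{transfer}. Equivalently, each sentence true in the structure is true in some standard structure. Reducts of pseudostandard structures that retain $L$ are pseudostandard.

\begin{definition}[Fans]
A \emph{fan} has finitely many \emph{worlds}: the \emph{root} $0$ and a possibly empty set of \emph{leaves}. The root carries a pseudostandard structure $M_0$ with universe $X$. Each leaf $w$ carries a pseudostandard expansion $M_w$ of $M_0$ by relation symbols of its own. For $m\ge1$, the fan is an \emph{$m$-fan} iff the joint expansion of $M_0$ by the relations of any $m$ or fewer leaves is pseudostandard. A \emph{state} is a pair of a world and a valuation $\V\to X$.
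\end{definition}

Definability in a structure allows parameters from now on, unless stated otherwise.

\begin{definition}[Definable sets and relations]
A set $Y$ of states is \emph{definable} iff its part $Y_w$ in each world $w$ is defined by a formula of $M_w$, and so depends on finitely many variables. A relation $\rho$ on states is \emph{definable} iff it is the union of the following parts.
\begin{enumerate}
\item For each world $w$, an \emph{inner part} $\rho_w$ of transitions within $w$. It is defined by a formula of $M_w$ in the old and new values of finitely many variables, and leaves all other variables unchanged.
\item For each leaf $w$, a set $\rho_{0w}$ of \emph{jumps} from the root to $w$. It is a finite union of products $Y_0\times Z_w$ with $Y,Z$ definable.
\end{enumerate}
\end{definition}

Definable relations are closed under union and under composition, written from left to right, because $(\rho\tau)_w=\rho_w\tau_w$ and $(\rho\tau)_{0w}=\rho_0\tau_{0w}\cup\rho_{0w}\tau_w$. The preimage $\dia\rho Y$ of a definable set is definable. At the root, it is the union of $\dia{\rho_0}Y_0$ and the first factors of those products whose second factor meets $Y$. Thus a leaf passes only finitely many truth values to the root.

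Loops and differential equations receive their meaning by coding. From a formula defining a relation one obtains a formula that defines its reflexive transitive closure in every standard structure, by quantifying over codes of finite sequences. From a formula defining the set where $x'=\theta\wedge\psi$ holds one likewise obtains a formula defining the runs of $x'=\theta\,\&\,\psi$. Here the continuous curve of $x$ is coded by its values at the rational multiples of the duration, and its derivative is defined by a limit. These same two constructions are used in each $M_w$. By transfer, the results do not depend on the defining formulas chosen. Write $\rho_w^*$ for the closure of $\rho_w$ obtained in this way.

\begin{definition}[Fan interpretations]
An \emph{interpretation} $I$ on a fan assigns a polynomial over $X$ to each function symbol and a relation definable in $M_0$ to each predicate symbol. It assigns a definable set to each $P$, a definable relation to each $a$, and a map from definable sets to definable sets to each $C$. It is \emph{local} iff $I(C)(Y)_w$ depends only on $Y_w$, for all $C$ and all leaves $w$.

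Terms denote polynomials over $X$, with differentials computed formally. Quantifiers range over $X$. Quantifiers, assignments, tests, and differential equations do not change the world. For $\rho=I\sem\alpha$, the relation $I\sem{\alpha^*}$ has inner parts $\rho_w^*$ and jumps $\rho_0^*\,\rho_{0w}\,\rho_w^*$. All remaining clauses are the usual ones.
\end{definition}

By the closure properties above, every $I\sem\phi$ and every $I\sem\alpha$ is definable. Since no transition exits a leaf, each leaf can be regarded as a fan of its own.

\begin{lemma}[Leaves]\label{lem:leaf}
Let $I$ be local and $w$ a leaf. The fan with root structure $M_w$ and no leaves is an $m$-fan for all $m$. Restricting $I$ to $w$ gives a local interpretation $I_w$ on it with $I_w\sem\phi=(I\sem\phi)_w$ for all $\phi$.
\end{lemma}
\begin{proof}
Locality makes $I_w(C)(Y_w)=I(C)(Y)_w$ well-defined. Every other semantic clause also computes the part in $w$ from parts in $w$ alone.
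\end{proof}

\subsection{Static Semantics}

For states $s,t$ of a fan and $U\subseteq\V$, write \emph{$s=t$ on $U$} iff their valuations agree on $U$ and, in case $U$ is infinite, they lie in the same world. The world thereby behaves like a variable that only program constants and quantifier symbols can access. This is where the infinitude of $\V$ is used.

\begin{lemma}[Bound effect and coincidence]\label{lem:static}
In every interpretation $I$ on a fan:
\begin{enumerate}
\item[(a)] If $(s,t)\in I\sem\alpha$, then $s=t$ on $\V\setminus\BV(\alpha)$.
\item[(b)] A term or formula $e$ has the same value in any two states that are equal on $\FV(e)$.
\end{enumerate}
\end{lemma}

\subsection{Uniform Substitution Lemma}

The soundness proof of US in \cite[\S3]{P17} moves a substitution into an adjoint interpretation. On a fan, that adjoint can assign an undefinable relation to a predicate symbol, for example for $p(\cdot)\mapsto\dia a\,x=\cdot$. The part of the relation that a given formula can query without a clash is definable, however.

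\begin{lemma}[Uniform substitution on fans]\label{lem:us}
Let $I$ be local, let $s$ be a root state, and let $\sigma\phi_0,\dots,\sigma\phi_r$ be defined. There is a local interpretation $J$ on the same fan such that, for all $l$ and all states $t$ with $t=s$ on $\FV(\sigma|\phi_l)$,
\[
t\in I\sem{\sigma\phi_l}\quad\text{iff}\quad t\in J\sem{\phi_l}.
\]
\end{lemma}

\subsection{Soundness}

Arbitrary valid axioms cannot be checked one by one. Two lemmas handle them all at once. The first shows that a narrow inference needs only a few leaves.

\begin{lemma}[Selection]\label{lem:select}
Let $I$ be an interpretation on a fan, and let $\phi_0,\dots,\phi_r$ have total width at most $k$. There are a subfan with the same root and at most $2^k$ leaves and an interpretation $I'$ on it, not necessarily local, such that $I$ and $I'$ give each $\phi_l$ the same truth value in every state of the subfan.
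\end{lemma}

The second turns compatible leaves into an ordinary interpretation. An interpretation \emph{refutes} an inference iff it makes the premises true in all states and the conclusion false in some state.

\begin{lemma}[Standardization]\label{lem:std}
If an interpretation on an $m$-fan with at most $m$ leaves refutes an inference, then that inference is not locally sound.
\end{lemma}

Call an inference \emph{$m$-sound} iff no local interpretation on an $m$-fan refutes it.

\begin{theorem}[Soundness on fans]\label{thm:sound}
Every inference derivable from $\Gamma_k$ is $2^k$-sound.
\end{theorem}
\begin{proof}
Let $m=2^k$.

\emph{Narrow inferences.} Suppose a local interpretation on an $m$-fan refutes an inference of width at most $k$. By Lemma~\ref{lem:leaf}, the conclusion may be assumed to fail at a root state. Lemma~\ref{lem:select} gives a refutation on an $m$-fan with at most $m$ leaves. By Lemma~\ref{lem:std}, the inference is not locally sound.

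\emph{The set $\Delta$.} The axioms $\dia\cdot$, $[\cup]$, $[;]$, K and the rule G hold in any relational semantics. V holds because a nullary predicate symbol has the same value in all states, and CE because $I(C)$ is a function. Let $\rho=I(a)$. Transfer gives $\rho_w^*=\mathrm{id}\cup\rho_w\rho_w^*$ in each world. Hence also
\[
\rho_0^*\rho_{0w}\rho_w^*=\rho_{0w}\rho_w^*\;\cup\;\rho_0(\rho_0^*\rho_{0w}\rho_w^*),
\]
and together these equations give $[{}^*]$. For axiom I, let $P$ and $[a^*](P\to[a]P)$ hold at $s$. The induction principle for closures transfers to each world, so $P$ holds at all $a^*$-successors of $s$ in its own world. Any other $a^*$-successor $t$ is reached as $s\mathrel{\rho_0^*}s'\mathrel{\rho_{0w}}s''\mathrel{\rho_w^*}t$. Then $P$ holds at $s'$ and so at $s''$. All $\rho_w^*$-successors of $s''$ are $a^*$-successors of $s$, so induction in $M_w$ gives $P$ at $t$.

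\emph{The operations of Definition~\ref{def:prov}.} Composition preserves $m$-soundness. So does renaming, since local interpretations can be transported along the permutation. If $\FV(\sigma)=\emptyset$ and $I$ refutes the $\sigma$-instance of an inference, then $J$ from Lemma~\ref{lem:us}, for any root state $s$, refutes the inference itself. This settles USR. For US, let $\sigma\phi$ fail at $s$. By Lemma~\ref{lem:leaf}, $s$ may be assumed to be a root state. Lemma~\ref{lem:us} with $t=s$ shows that $\phi$ is not $m$-sound.
\end{proof}

\section{Incompleteness}\label{sec:inc}

It remains to refute $\Phi_n$ on an $(n-1)$-fan, which is a problem of first-order model theory.

\subsection{Obstructions}

\begin{definition}[Obstructions]
An \emph{$n$-obstruction} is a structure for $L\cup\{p,E_1,\dots,E_n\}$ that satisfies $\neg\Joint$ and all $\Win_i(E_i(x,y))$, and that becomes pseudostandard when any one $E_j$ is removed.
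\end{definition}

\begin{lemma}[Countermodels]\label{lem:counter}
If an $n$-obstruction exists and $n>2^k$, then $\Gamma_k\nvdash\Phi_n$.
\end{lemma}
\begin{proof}
Let $M_0$ be the reduct of the obstruction to $L\cup\{p\}$, and let $M_i=(M_0,E_i)$ for the leaves $i=1,\dots,n$. This is an $(n-1)$-fan, hence a $2^k$-fan. Interpret $p$ as in $M_0$. Let $a$ jump from every root state to every leaf state, have an empty inner part at the root, and act in leaf $i$ as the test of $E_i(x,y)$. Interpret all other symbols by constants, which makes the interpretation local.

In leaf $i$, the formula $\Diamond\true$ defines $E_i(x,y)$. By transfer, the \dL{} formula $\move_i$ has its first-order meaning. So $\Win_i(\Diamond\true)$ holds in leaf $i$, and $\Phi_n$ fails at the root. Now apply Theorem~\ref{thm:sound}.
\end{proof}

For two players, an obstruction exists because no first-order sentence can tell who wins.

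\begin{lemma}[Two players]\label{lem:obs2}
A $2$-obstruction exists.
\end{lemma}
\begin{proof}
Let $T_i$ be the set of sentences true in all standard structures for $L\cup\{p,E_i\}$ that satisfy $\Win_i(E_i(x,y))\wedge\neg\Joint$. Any model of $T_1\cup T_2$ is a $2$-obstruction. If there is none, interpolation gives a sentence $\chi$ of $L\cup\{p\}$ with $T_1\models\chi$ and $T_2\models\neg\chi$.

Every $L$-sentence $\tau$ can effectively be put in the form $\forall u_0\exists u_1\dots\forall u_{2l}\exists u_{2l+1}\,\mu$ with $\mu$ quantifier-free. Let $p_\tau$ consist of the pairs $(1,z)$ for which $\mu(z_0,\dots,z_{2l+1})$ is true and the pairs $(2,z)$ for which it is false. The evaluation of $\mu$ is a finite computation with reals and can be coded by one real. So $p_\tau$ is $L$-definable uniformly in the G\"odel number of $\tau$, without other parameters. It falsifies $\Joint$.

If $\tau$ is true, Skolem functions for $\tau$ give a winning strategy $E_1$, so $\chi$ holds of $p_\tau$. If $\tau$ is false, those for $\neg\tau$ give a winning strategy $E_2$, so $\chi$ fails for $p_\tau$. Thus $\chi$ yields a truth definition for the standard $L$-structure, contradicting Tarski's theorem.
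\end{proof}

For more players, interpolation does not suffice, since $n$ overlapping structures have to be amalgamated. The following construction identifies the reals with ordinals and colors each ordinal with a losing player. Player $i$ wins by steering the supremum of the play into a closed unbounded set that avoids color $i$. Any $n-1$ players can have such sets at once, because the remaining color is available at their common limit points.

\begin{lemma}[Many players]\label{lem:obsn}
If $\kappa=2^{\aleph_0}$ is regular, an $n$-obstruction exists for every $n\ge2$.
\end{lemma}
\begin{proof}
Fix a bijection $\rk:\R\to\kappa$, and let $\delta(z)=\sup_m\rk(z_m)<\kappa$. If $x$ codes a nonempty history, let $h(x)$ be the largest rank of its entries, and let $h(x)=0$ otherwise. A coloring $c:\kappa\to\{1,\dots,n\}$ and sets $D_i\subseteq\kappa$ determine relations on $\R$:
\begin{equation}\label{eq:rel}
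\begin{aligned}
p(u,z)&\quad\text{iff}\quad u\in\{1,\dots,n\}\text{ and }c(\delta(z))\ne u,\\
E_i(x,y)&\quad\text{iff}\quad\rk(y)\in D_i\text{ and }\rk(y)>h(x).
\end{aligned}
\end{equation}
An atomic sentence with real parameters consults $c$ and the $D_i$ at no more than one ordinal, and that ordinal does not depend on $c$ or the $D_i$.

\emph{Step 1: conditions.} A \emph{full condition} consists of an ordinal $\gamma<\kappa$, a coloring $c:[0,\gamma]\to\{1,\dots,n\}$, and sets $D_1,\dots,D_n\subseteq[0,\gamma]$. Each $D_i$ must be closed under suprema of nonempty subsets and contain no point of color $i$. A \emph{$j$-condition} is defined in the same way but has no $D_j$. Write $q^j$ for the $j$-condition obtained from a full condition $q$ by removing $D_j$. A condition \emph{extends} another iff the latter is its restriction to an initial segment. Two properties are needed.
\begin{enumerate}
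\item[(A)] Every chain of fewer than $\kappa$ many $j$-conditions has a common extension with a new top point that lies in all $D_i$, $i\ne j$.
\item[(B)] If $q$ is full, every extension of $q^j$ is $\tilde q^j$ for some full extension $\tilde q$ of $q$.
\end{enumerate}
For (A), the union of the chain has a domain $[0,\gamma)$ with $\gamma<\kappa$ by regularity. Give $\gamma$ the color $j$ and add it to all $D_i$ with $i\neq j$. For (B), keep the set $D_j$ of $q$ unchanged.

\emph{Step 2: forcing.} A \emph{$j$-sentence} is a sentence with real parameters, built with $\neg,\wedge,\exists$, that does not mention $E_j$. For a $j$-condition $r$, define:
\begin{itemize}
\item $r$ forces an atomic $j$-sentence iff the ordinal it consults, if any, is in the domain of $r$, and the sentence is true according to $r$ and \eqref{eq:rel};
\item $r$ forces $\phi\wedge\psi$ iff it forces both;
\item $r$ forces $\exists u\,\phi(u)$ iff it forces $\phi(d)$ for some $d\in\R$;
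\item $r$ forces $\neg\phi$ iff no $j$-condition extending $r$ forces $\phi$.
\end{itemize}
Forcing persists under extension. No condition forces both $\phi$ and $\neg\phi$, and every condition has an extension that \emph{decides} $\phi$, that is, forces one of the two.

\emph{Step 3: standard structures.} Given a $j$-condition $r$, enumerate the $\kappa$ many $j$-sentences and build a chain of length $\kappa$ starting with $r$. At each stage, apply (A) and then decide the next sentence. The union is a coloring of $\kappa$ with closed unbounded sets $D_i$ for $i\ne j$. By \eqref{eq:rel}, it defines a standard structure $R_j$.

A $j$-sentence is true in $R_j$ iff some member of the chain forces it. This follows by induction on the sentence. The cases of atoms, $\wedge$, and $\exists$ are immediate. For negation, exactly one of $\phi,\neg\phi$ is forced along the chain. In particular, $R_j$ satisfies everything that $r$ forces.

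Moreover, $R_j$ satisfies $\neg\Joint$, because $p(c(\delta(z)),z)$ is always false. It satisfies $\forall x\exists y\,E_i(x,y)$ for $i\ne j$, because $D_i$ is unbounded. Suppose all moves of player $i$ in $z$ obey $E_i$. Each of these infinitely many moves has a rank in $D_i$ above the ranks of all earlier entries. So $\delta(z)$ is a supremum of elements of $D_i$, lies in $D_i$, and does not have color $i$. Hence $R_j$ satisfies $\Win_i(E_i(x,y))$ for all $i\ne j$.

\emph{Step 4: a common countable part.} Build a chain of full conditions $q_0,q_1,\dots$ and finite sets $X_0\subseteq X_1\subseteq\dots\subseteq\R$. Step $l$ treats one pair $(j,\phi)$, where $\phi$ is a $j$-sentence with parameters in $X_l$. By (B), choose $q_{l+1}$ extending $q_l$ such that $q_{l+1}^j$ decides $\phi$. If $\phi$ is $\exists u\,\psi(u)$ and is forced, add to $X_{l+1}$ some $d$ for which $\psi(d)$ is forced. Only countably many pairs arise, so the steps can be scheduled to treat every pair with parameters in $X=\bigcup_lX_l$.

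For each $j$ separately, take a common extension of all $q_l^j$ by (A) and apply Step~3 to it. The resulting $R_j$ satisfies a $j$-sentence with parameters in $X$ iff some $q_l^j$ forces it. Thus true existential sentences have witnesses in $X$. By the Tarski--Vaught test, $X$ carries an elementary substructure of each $R_j$.

An atomic sentence that is both a $j$-sentence and a $j'$-sentence is forced by $q_l^j$ iff it is forced by $q_l^{j'}$. So the $n$ substructures agree on their common symbols and combine to one structure on $X$ for $L\cup\{p,E_1,\dots,E_n\}$. Removing $E_j$ from it leaves an elementary substructure of $R_j$, which is pseudostandard. It satisfies $\neg\Joint$ and each $\Win_i(E_i(x,y))$, because $R_j$ does for $j\ne i$.
\end{proof}

\subsection{Lower Bounds}

The first consequence concerns the published calculus and needs no assumption on the continuum.

\begin{theorem}[Relative incompleteness]\label{thm:two}
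The valid formula $\Phi_2$ is not provable from $\Gamma_0$, that is, in the calculus of \cite{P17} with all valid axioms and locally sound rules of width $0$ added.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:valid}, \ref{lem:counter}, and~\ref{lem:obs2} for $k=0$.
\end{proof}

The main result concerns all choices of axioms and rules.

\begin{theorem}[No finite axiomatization]\label{thm:main}
Assume that $2^{\aleph_0}$ is regular.
\begin{enumerate}
\item The least $k$ with $\Gamma_k\vdash\Phi_n$ satisfies $\log_2n\le k\le\log_2n+\frac12\log_2\log_2n+O(1)$.
\item No sound set of inferences of bounded width is relatively complete. In particular, no finite sound set is.
\item For each $k\ge2$, some valid formula of width $k+O(\log k)$ is not provable from $\Gamma_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:counter} and~\ref{lem:obsn}, $\Gamma_k\nvdash\Phi_n$ whenever $n>2^k$. With Lemma~\ref{lem:upper}, this gives the first claim. A sound set whose members have width at most $k$ is contained in $\Gamma_k$, which does not prove the valid formula $\Phi_{2^k+1}$. For the last claim take $\Psi_{2^k+1}$, from which $\Gamma_0$ proves $\Phi_{2^k+1}$.
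\end{proof}

Proofs are finite objects, so the assumption on the continuum disappears for calculi whose correctness is established in ordinary set theory.

\begin{corollary}[Calculi justified in ZFC]\label{cor:zfc}
Assume that ZFC is consistent. Then there is no finite list of inferences that ZFC proves to be sound and relatively complete. Moreover, for $n>2^k$, no proof of $\Phi_n$ uses only $\Delta$ and inferences of width at most $k$ that ZFC proves locally sound.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} is proved in ZFC as an implication from regularity. A counterexample to either claim would therefore give a ZFC proof that $2^{\aleph_0}$ is singular. This contradicts the relative consistency of the continuum hypothesis.
\end{proof}

\section{Conclusions}

The relative completeness of the uniform substitution calculus for \dL{} does not extend to formulas with program constants. If the continuum is regular, no finite list of axioms and locally sound rules changes this, and the width needed for the strategy formulas is determined up to a lower-order term. Clashes keep apart relations that are found behind different runs of a program constant, and each axiom can bring only boundedly many of them together. A provably complete finite calculus therefore needs a different kind of rule, a different clash condition, or a different language.

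The argument uses that $\V$ is infinite and makes no claim about presentations with a fixed finite set of variables, such as \cite{P19}. Regularity is used only in property (A) of the proof of Lemma~\ref{lem:obsn}. Whether Theorem~\ref{thm:main} also holds when the continuum is singular is left open.

\appendix
\section{Proofs}\label{app}

Section~\ref{sec:inc} uses four classical results \cite{CK,Jech}.
\begin{itemize}
\item \emph{Interpolation} (Craig's theorem with compactness). If $T_1\cup T_2$ has no model, there is a sentence $\chi$ in the common signature with $T_1\models\chi$ and $T_2\models\neg\chi$.
\item \emph{Tarski's theorem.} No $L$-formula without parameters defines, in the standard $L$-structure, the set of G\"odel numbers of its true sentences.
\item \emph{Tarski--Vaught test.} A subset $X$ of a structure carries an elementary substructure if every true sentence $\exists u\,\psi(u)$ with parameters in $X$ has a witness in $X$.
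\item \emph{G\"odel's consistency theorem.} If ZFC is consistent, so is ZFC with $2^{\aleph_0}=\aleph_1$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
The set $\MBV(\alpha)$ is finite, and $\BV(\alpha)$ is finite or $\V$. The set $\FV(e)$ is cofinite if $e$ contains a program constant or quantifier symbol, and finite otherwise. Regard the world as an extra variable that belongs to exactly the cofinite sets. This convention respects unions, intersections, and complements of finite and cofinite sets. Note also that a program with finite $\FV(\alpha)$ has no jumps, and all its inner parts are the same relation, definable in $M_0$.

Claim (a) follows by induction on $\alpha$. It is immediate for program constants, assignments, tests, choices, and compositions. A differential equation has no jumps and, by transfer, changes only $x,x'$. For $\alpha^*$ there is nothing to show if $\BV(\alpha)=\V$. Otherwise, by induction hypothesis, $\alpha$ has no jumps and its inner parts preserve each variable outside $\BV(\alpha)$. By transfer, so do their closures.

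A term denotes a polynomial in its free variables, which gives (b) for terms. For formulas, (b) is proved as in \cite[\S2.4]{P17}, simultaneously with the following claim for finite or cofinite $U$.
\begin{enumerate}
\item[(c)] If $s=\tilde s$ on $U\supseteq\FV(\alpha)$ and $(s,t)\in I\sem\alpha$, then $(\tilde s,\tilde t)\in I\sem\alpha$ for some $\tilde t$ with $t=\tilde t$ on $U\cup\MBV(\alpha)$.
\end{enumerate}
For $P$, $C(\phi)$, and $a$, the two states are identical. Atomic formulas are settled by the claim for terms, since predicate symbols have the same meaning in all worlds. Connectives, quantifiers, assignments, tests, and choices follow directly from the induction hypothesis. For $\alpha;\beta$, apply (c) to $\alpha$ with $U$ and then to $\beta$ with $U\cup\MBV(\alpha)\supseteq\FV(\beta)$. For $\dia\alpha\phi$, apply (c) with $U=\FV(\dia\alpha\phi)$ and then (b) to $\phi$.

For differential equations and loops, either $s$ and $\tilde s$ lie in the same world, or $U$ is finite and the program is the same jump-free relation in all worlds. So for inner transitions, (c) is a first-order statement about one structure $M_w$ and finitely many variables. For a differential equation, it holds in every standard structure in which the right-hand side and the domain depend only on their syntactic free variables. By induction hypothesis they do so in $M_w$, and transfer applies. For $\alpha^*$, the induction hypothesis says that agreement on $U$ is a simulation for the inner part of $I\sem\alpha$. By transfer, it is a simulation for the closure. A jump of $\alpha^*$ consists of an inner transition of $\alpha^*$, a jump of $\alpha$, and another inner transition of $\alpha^*$, which are simulated in turn.
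\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:us}]
Given $I,J,\sigma,s$, call an expression $e$ \emph{matched} iff, at every state $t$ with $t=s$ on $\FV(\sigma|e)$, the expression $\sigma e$ under $I$ has the same value, truth value, or set of successors as $e$ under $J$. Throughout, $J$ agrees with $I$ on the symbols that $\sigma$ does not replace.

\emph{Step 1: operators.} Let $s$ be any state. Suppose that $\sigma e$ is defined, that the immediate subexpressions of $e$ are matched, and that the head of $e$ is not a replaced symbol. Then $e$ is matched, as follows. Let $H$ be the set of states equal to $s$ on $\FV(\sigma|e)$, and let $t\in H$. Operators without a clash condition evaluate their arguments only at $t$, so the claim is immediate for them.
\begin{itemize}
\item For $(\theta)'$ and $C(\phi)$, the clash condition makes $H$ the set of all states. So the arguments denote the same polynomial, as $X$ is an infinite field, or the same set.
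\item For $\exists x\,\phi$, changing $x$ does not leave $H$.
\item For $\dia\alpha\phi$, the successors of $t$ are the same on both sides. By Lemma~\ref{lem:static}(a) they equal $t$ on $\V\setminus\BV(\sigma\alpha)$, and so equal $s$ on $\FV(\sigma|\phi)$. The case $\alpha;\beta$ is the same.
\item For a differential equation, all states in the world of $t$ that differ from $t$ only in $x,x'$ are in $H$. Both versions of $x'=\theta\wedge\psi$ agree on these states. In a standard structure, this implies that the runs from $t$ agree. By transfer, it does so here.
\item For $\alpha^*$, the relations $I\sem{\sigma\alpha}$ and $J\sem\alpha$ agree on $H$, and $H$ is closed under them by Lemma~\ref{lem:static}(a). In each world, only finitely many variables matter for the inner parts, and the condition that $H$ imposes on these is definable. By transfer, the closures of the inner parts agree on $H$ and do not leave $H$. Hence the jumps $\rho_0^*\rho_{0w}\rho_w^*$ from $H$ agree as well.
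\end{itemize}

\emph{Step 2: placeholders.} Let $t$ be any state, let $d$ be the value of the (vectorial) term $\eta$ at $t$, and let $I^d$ be $I$ with $\cdot$ interpreted as $d$. For the substitution $\{\cdot\mapsto\eta\}$, with $s=t$ and $J=I^d$, the placeholders are matched by Lemma~\ref{lem:static}(b). Induction with Step~1 gives, for terms and formulas $e$ and provided there is no clash:
\begin{equation}\label{eq:dot}
\text{at $t$, the value of $\{\cdot\mapsto\eta\}e$ under $I$ is the value of $e$ under $I^d$.}
\end{equation}

\emph{Step 3: the interpretation $J$.} Now let $\sigma$ and the root state $s$ be as in the lemma. For replaced symbols, put $J(a)=I\sem{\sigma a}$ and $J(P)=I\sem{\sigma P}$. Let $J(C)(Y)$ be the meaning of $\sigma C(\hole)$ under $I$ with $\hole$ interpreted as $Y$. This map is local by Lemma~\ref{lem:leaf}. Let $J(f)(d)$ be the value of $\sigma f(\cdot)$ at $s$ under $I^d$, which is a polynomial in $d$.

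For a replaced predicate symbol $p$, let $\hat p=\{d:s\in I^d\sem{\sigma p(\cdot)}\}$, and let $H_p$ be the set of states equal to $s$ on $\FV(\sigma p(\cdot))$. For each subformula $p(\theta)$ of $\phi_0,\dots,\phi_r$, let $X_\theta$ be the set of values that $\sigma\theta$ takes on $H_p$ under $I$. Put
\[
J(p)=\bigcup_\theta\,(\hat p\cap X_\theta).
\]
If $t\in H_p$ and $\sigma\theta$ has the value $d$ at $t$, then \eqref{eq:dot} and Lemma~\ref{lem:static}(b) give
\begin{equation}\label{eq:pred}
t\in I\sem{\sigma(p(\theta))}\iff t\in I^d\sem{\sigma p(\cdot)}\iff d\in\hat p\iff d\in J(p).
\end{equation}
Since $s$ is a root state, moving $t$ to the root changes neither $d$ nor the fact that $t\in H_p$. So $\hat p\cap X_\theta$ is the image of the root part of $H_p\cap I\sem{\sigma(p(\theta))}$ under the polynomial map $\sigma\theta$. Only finitely many variables matter for this image, and $I\sem{\sigma(p(\theta))}$ is definable. Hence the finite union $J(p)$ is definable in $M_0$, and $J$ is a local interpretation.

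\emph{Step 4: induction.} All subexpressions of $\phi_0,\dots,\phi_r$ are matched. By Step~1, only replaced symbols need attention. The cases $a$ and $P$ hold by definition. The case $p(\theta)$ is \eqref{eq:pred} together with the induction hypothesis for $\theta$. The case $f(\theta)$ follows in the same way from \eqref{eq:dot} and Lemma~\ref{lem:static}(b). For $C(\phi)$, the clash condition and the induction hypothesis give $I\sem{\sigma\phi}=J\sem\phi$. Since the semantics is compositional, $I\sem{\sigma(C(\phi))}=J(C)(I\sem{\sigma\phi})=J\sem{C(\phi)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Define finite families $\T(\phi)$ and $\T(\alpha,Y)$ of definable sets, where $Y$ is a definable set:
\begin{align*}
\T(C(\psi))&=\{I\sem\psi\}\cup\T(\psi)&\T(\dia\alpha\psi)&=\T(\alpha,I\sem\psi)\cup\T(\psi)\\
\T(a,Y)&=\{Y\}&\T(\alpha\cup\beta,Y)&=\T(\alpha,Y)\cup\T(\beta,Y)\\
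\T(x:=\theta,Y)&=\emptyset&\T(\alpha;\beta,Y)&=\T(\alpha,\dia{I\sem\beta}Y)\cup\T(\beta,Y)\\
\T(?\psi,Y)&=\T(\psi)&\T(\alpha^*,Y)&=\T(\alpha,\dia{I\sem{\alpha^*}}Y)
\end{align*}
A differential equation with domain $\psi$ gets $\T(\psi)$. All other formulas get the union over their immediate subformulas. Each occurrence of a program constant or unary quantifier symbol contributes one set, so $\T=\bigcup_l\T(\phi_l)$ has at most $k$ members. The \emph{type} of a state is the set of members of $\T$ that contain it. For each of the at most $2^k$ types that occur in some leaf, retain one such leaf. Retain the root as well.

Let $I'$ agree with $I$ on function and predicate symbols. Restrict the sets $I(P)$ and the inner parts of the $I(a)$ to the retained worlds. Let $I'(a)$ jump from $s$ to a retained leaf state $t$ iff $I(a)$ jumps from $s$ to some state of the same type as $t$. For each retained leaf, this is a union of one product of definable sets per type. For $Y\in\T$, let $I'(C)$ map the restriction of $Y$ to the restriction of $I(C)(Y)$, and let it be arbitrary elsewhere. This is well-defined: every type that occurs is retained, so distinct members of $\T$ have distinct restrictions.

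The following claims are proved by simultaneous induction, for $\T(\phi)\subseteq\T$ and $\T(\alpha,Y)\subseteq\T$. The first one is the lemma.
\begin{enumerate}
\item[(i)] $\phi$ has the same truth value under $I$ and $I'$ at every retained state.
\item[(ii)] $\alpha$ has the same inner part under $I$ and $I'$ in every retained world.
\item[(iii)] A root state has an $\alpha$-jump into $Y$ under $I$ iff it has one under $I'$.
\end{enumerate}
Claim (i) for $\dia\alpha\psi$ follows from (i) for $\psi$ and from (ii), (iii) with $Y=I\sem\psi$. For $C(\psi)$, it follows from (i) for $\psi$ and the definition of $I'(C)$. Its other cases are immediate. Claim (ii) holds because inner parts are computed from inner parts and from formulas in the same world.

Claim (iii) holds for $a$, because $Y\in\T$ is a union of types and each type occurring in a leaf occurs in a retained leaf. Assignments, tests, and differential equations have no jumps, and choices are immediate. A jump of $\alpha;\beta$ into $Y$ exists iff there is an inner transition of $\alpha$ followed by a $\beta$-jump into $Y$, or an $\alpha$-jump into the preimage of $Y$ under $\beta$. In a retained leaf, this preimage is the same for $I$ and $I'$ by (ii). So the induction hypothesis covers both alternatives. A jump of $\alpha^*$ into $Y$ exists iff there is an inner transition of $\alpha^*$ followed by an $\alpha$-jump into the preimage of $Y$ under $\alpha^*$. This preimage is again unchanged in retained leaves by (ii), so (iii) for $\alpha$ applies.
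\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:std}]
Let $\mathcal W$ be the set of worlds and $M$ the joint expansion by all leaves, which is pseudostandard. Fix defining formulas for the interpretations of the predicate symbols, nullary quantifier symbols, and program constants in the inference. For each subformula $C(\psi)$, also fix defining formulas for $I\sem{C(\psi)}$. Let $\bar d$ list their parameters and the coefficients of the polynomials that interpret the function symbols in the inference.

Starting from these, the semantic clauses produce defining formulas for all subformulas and subprograms, one for each world or pair of worlds. They are formulas of $M$ with parameters $\bar d$; the test whether a factor of a jump meets a given set is kept as a subformula. Hence the following is a true first-order statement about $\bar d$ in $M$:
\begin{quote}
The premises hold in all states of all worlds, the conclusion fails in some state, and whenever two subformulas $C(\psi),C(\tilde\psi)$ have equal argument sets, they denote equal sets.
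\end{quote}
Its existential closure is true in some standard structure. Choose real parameters that witness it. The defining formulas then interpret the symbols over the state space $\mathcal W\times\R^\V$. Function symbols denote real polynomials, which are smooth. Each $C$ denotes a function on the finitely many argument sets, by the last part of the statement, and is extended arbitrarily. In a standard structure, the codings define actual finite iterations and actual solutions. Also, $\rho_0^*\rho_{0w}\rho_w^*$ is the actual set of jumps of the closure of $\rho$, since a run jumps at most once. By induction, the constructed formulas therefore define the ordinary semantics on $\mathcal W\times\R^\V$, and this semantics refutes the inference.

It remains to hide the world in a variable. The terms, quantifiers, assignments, and differential equations of the inference read or write only finitely many variables. Choose a variable $v$ outside these. A bijection $\R\to\mathcal W\times\R$, applied to the value of $v$, gives a bijection $\R^\V\to\mathcal W\times\R^\V$ that commutes with all of these operations. Transporting the interpretations of program constants and quantifier symbols along it gives an ordinary \dL{} interpretation that refutes the inference.
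\end{proof}

\begin{thebibliography}{99}
\bibitem{BHK} J.~E. Baumgartner, L.~A. Harrington, and E.~M. Kleinberg. Adding a closed unbounded set. \emph{J. Symb. Log.} 41, 1976.
\bibitem{Bohrer} R.~Bohrer, V.~Rahli, I.~Vukotic, M.~V\"olp, and A.~Platzer. Formally verified differential dynamic logic. In \emph{CPP}, 2017.
\bibitem{CK} C.~C. Chang and H.~J. Keisler. \emph{Model Theory}. North-Holland, 3rd edition, 1990.
\bibitem{Church} A.~Church. \emph{Introduction to Mathematical Logic}. Princeton University Press, 1956.
\bibitem{FL} M.~J. Fischer and R.~E. Ladner. Propositional dynamic logic of regular programs. \emph{J. Comput. Syst. Sci.} 18, 1979.
\bibitem{KYX} N.~Fulton, S.~Mitsch, J.-D. Quesel, M.~V\"olp, and A.~Platzer. KeYmaera~X: An axiomatic tactical theorem prover for hybrid systems. In \emph{CADE}, 2015.
\bibitem{Block} M.~E. Habi\v{c}, J.~D. Hamkins, L.~D. Klausner, J.~Verner, and K.~J. Williams. Set-theoretic blockchains. \emph{Arch. Math. Log.} 58, 2019. arXiv:1808.01509.
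\bibitem{HY} J.~D. Hamkins and R.~Yang. Satisfaction is not absolute. arXiv:1312.0670.
\bibitem{Jech} T.~Jech. \emph{Set Theory}. Springer, 3rd edition, 2003.
\bibitem{KP} D.~Kozen and R.~Parikh. An elementary proof of the completeness of PDL. \emph{Theor. Comput. Sci.} 14, 1981.
\bibitem{Kra} S.~Krajewski. Mutually inconsistent satisfaction classes. \emph{Bull. Acad. Polon. Sci.} 22, 1974.
\bibitem{Monk} J.~D. Monk. Nonfinitizability of classes of representable cylindric algebras. \emph{J. Symb. Log.} 34, 1969.
\bibitem{Mos} A.~Mostowski. A remark on models of the G\"odel--Bernays axioms for set theory. In \emph{Sets and Classes}. North-Holland, 1976.
\bibitem{P08} A.~Platzer. Differential dynamic logic for hybrid systems. \emph{J. Autom. Reas.} 41, 2008.
\bibitem{P12} A.~Platzer. The complete proof theory of hybrid systems. In \emph{LICS}, 2012.
\bibitem{P17} A.~Platzer. A complete uniform substitution calculus for differential dynamic logic. \emph{J. Autom. Reas.} 59, 2017. arXiv:1601.06183.
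\bibitem{P18} A.~Platzer. Uniform substitution for differential game logic. In \emph{IJCAR}, 2018. arXiv:1804.05880.
\bibitem{P19} A.~Platzer. Uniform substitution at one fell swoop. In \emph{CADE}, 2019. arXiv:1902.07230.
\bibitem{PT} A.~Platzer and Y.~K. Tan. Differential equation invariance axiomatization. \emph{J. ACM} 67, 2020. arXiv:1905.13429.
\end{thebibliography}
\end{document}
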